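\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cD}{c_{\mathcal D}}
\newcommand{\zS}{z_{\mathrm S}}
\newcommand{\p}{\boldsymbol p}
\newcommand{\pD}{\boldsymbol p_{\mathrm{DFE}}}
\DeclareMathOperator{\interior}{int}

\title{A Short Proof of Almost Global Stability in a\\
Competitive Bivirus SIS Model with Social Distancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bi-virus SIS model with game-theoretic social distancing of
Catalano, Paarporn and Gracy, assuming that infected individuals are not
indifferent to distancing. We give a one-page proof of their criteria for almost
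global exponential stability. It covers the disease-free equilibrium (DFE) and
the single-virus equilibria at which none or all of the susceptible population
distances, and it removes one of their hypotheses. When a criterion fails by
equality, we prove loss of exponential stability; instability, as originally
stated, need not hold. A separate argument shows that every solution starting in
the interior of the state space converges to an equilibrium.
\end{abstract}

\noindent\textbf{Relevance to Life Sciences.}
In this model, distancing by healthy individuals scales the transmission of both
viruses by the same factor. It affects how many people remain infected, but not
which virus wins.

\medskip
\noindent\textbf{Mathematical Content.}
The main proof uses Volterra's exclusion identity, a scalar logistic inequality
and a triangular Jacobian. The additional convergence result uses a Lyapunov
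function.

\section{Introduction}

When two viruses compete for the same hosts, one expects the virus with the
larger reproduction number to displace the other. This principle goes back to
Volterra's study of species sharing one resource \cite{volterra}. Bremermann and
Thieme \cite{bt} proved it for a multi-strain epidemic model.

Hosts also change their behavior as an epidemic develops. Single-virus
susceptible-infected-susceptible (SIS) models have been coupled with replicator
equations in \cite{pe,sat}. In particular, \cite{sat} determines local stability
and, in its Remark~1, uses index theory to discuss global attraction within an
invariant plane. Catalano, Paarporn and Gracy introduced a five-dimensional
bi-virus model of this kind and analyzed it locally \cite{acc}. In \cite{cpg}
they showed that it is not monotone, and gave criteria for the almost global
exponential stability of three equilibria: the DFE (Theorem~5.1), and the
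single-virus equilibria with no distancing (Theorem~7.1) and with full distancing
(Proposition~7.3) among susceptible individuals. Our subject is the stability
theorem formed by these three results.

In \cite{cpg} the three cases are treated separately. The proof of Theorem~7.1
is a chain of estimates over four successive waiting times. It bounds the
prevalence $y_1$ of the stronger virus, deduces that the weaker virus dies out,
returns to $y_1$, and then treats behavior. The extinction step is the delicate
one. It requires a lower bound on $y_1$, while the preceding estimate supplies an
upper bound, and in Proposition~7.3 it leads to an extra hypothesis.

We remove the weaker virus first. Behavior of the susceptible population enters
both infection equations through one common term, and subtracting the equations
cancels that term. Behavior then contributes a term of fixed sign to the
remaining equation, and this sign finishes the proof.

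\subsection*{Paper Contributions}
Throughout, infected individuals strictly prefer one of their two actions
(Assumption~\ref{a:cost}).
\begin{enumerate}[label=\roman*)]
\item We prove the three stability results together (Theorem~\ref{thm:main}) and
identify the exact domains of attraction. We need neither the hypothesis
$R_2^0<qR_1^0$ of \cite[Proposition~7.3]{cpg} nor the assumption that infected
individuals prefer to distance. Remark~\ref{rem:compare} records three
corrections to the original statements.
\item As a complement, we show that every solution starting in the interior of
the state space converges to an equilibrium (Theorem~\ref{thm:conv}). This
includes the regimes of intermediate distancing and of coexistence, for which
\cite{cpg} has local results. We recover those results from one $2\times2$ matrix
(Proposition~\ref{prop:local}).
\end{enumerate}
The cancellation is Volterra's device \cite{volterra}. The triangular Jacobians,
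the estimate at the DFE and the idea of a logistic bound on $y_1$ appear in
\cite{acc,cpg}. Our contribution in i) is to combine them so that no preliminary
persistence estimate is needed. The Lyapunov function in ii) combines the
classical predator--prey form \cite{volterra,harrison} with the cross entropy
used for replicator equations \cite{hs}. No result of \cite{acc,cpg} is assumed.

\subsection*{Paper Outline}
Section~\ref{sec:model} recalls the model, and Section~\ref{sec:main} proves the
main theorem. Section~\ref{sec:rest}, which that proof does not use, contains the
complements. Section~\ref{sec:end} concludes.

\subsection*{Notation}
We write $[2]=\{1,2\}$. For a statement $P$, the bracket $[P]$ is $1$ if $P$
holds and $0$ if not. The symbols $o(1)$ and $O(1)$ refer to $t\to\infty$ along a
fixed solution. A star marks a value at an equilibrium.

\section{Model}\label{sec:model}

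Let $y_i$ be the fraction of the population infected with virus $i\in[2]$, and
let $s=1-y_1-y_2$. Let $\zS$ and $z_i$ be the fractions that distance among the
susceptible individuals and among those infected with virus $i$. Put
\[
q_z:=1-(1-q)z,\qquad h(y):=2(r_1y_1+r_2y_2)-\cD .
\]
The state $x=[y_1,y_2,\zS,z_1,z_2]^\top$ of the model in \cite{cpg} obeys
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot y_i&=y_i(\beta_i\,s\,q_{\zS}q_{z_i}-\delta_i), && i\in[2],\\
\dot z_{\mathrm S}&=\zS(1-\zS)\,h(y),\\
\dot z_i&=z_i(1-z_i)(c_i-\cD), && i\in[2],
\end{aligned}
\end{equation}
on $\Gamma:=\{x\in[0,1]^5: y_1+y_2\le1\}$. Here $\beta_i$, $\delta_i$ and $r_i$
are the infection rate, healing rate and perceived risk of virus $i$. Distancing
costs $\cD$ and scales contacts by $q$. An individual infected with virus $i$ who
does not distance pays $c_i$.

\begin{assumption}\label{a:pos}
The numbers $\beta_i,\delta_i,r_i,c_i,\cD$ are positive, and $0<q<1$.
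\end{assumption}
\begin{assumption}\label{a:cost}
For $i\in[2]$, $c_i\ne\cD$.
\end{assumption}

Assumption~\ref{a:cost} is the genericity condition of \cite[Theorem~5.1]{cpg}.

Each of the quantities $d=y_i$, $z_j$, $1-z_j$, where $j\in\{\mathrm S,1,2\}$,
satisfies
\begin{equation}\label{eq:face}
\dot d=d\,g_d(x)
\end{equation}
for a polynomial $g_d$. So $d$ stays zero or stays positive. Also $\dot s>0$
where $s=0$. Hence the compact set $\Gamma$ is positively invariant.

All stability notions are relative to $\Gamma$. An equilibrium $x^*$ is
\emph{exponentially stable} if there are $C,\gamma>0$ such that
$|x(t)-x^*|\le Ce^{-\gamma t}|x(0)-x^*|$ for all $x(0)$ near $x^*$. Every
solution in its domain of attraction then converges at an exponential rate. We
use the standard fact that an equilibrium is exponentially stable if its Jacobian
is Hurwitz, that is, has only eigenvalues with negative real part
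\cite[Corollary~4.3]{khalil}.

Define
\[
z_i^*:=[c_i>\cD],\qquad b_i:=\beta_iq_{z_i^*},\qquad \rho_i:=b_i/\delta_i .
\]
In the notation of \cite{cpg}, $R_i^0=\beta_i/\delta_i$ and
$R_i^*=q_{\zS^*}\rho_i$. The infection equations become
\begin{equation}\label{eq:y}
\dot y_i=b_iy_i\Bigl(s\,q_{\zS}-\frac1{\rho_i}+\epsilon_i\Bigr),
\qquad
\epsilon_i:=s\,q_{\zS}\Bigl(\frac{q_{z_i}}{q_{z_i^*}}-1\Bigr).
\end{equation}
An equilibrium is a \emph{DFE}, a \emph{unilateral equilibrium} or a
\emph{coexistence equilibrium} according as none, one or both of $y_1,y_2$ are
positive. Substitution shows that the points in Table~\ref{tab} are equilibria.
Exchanging the labels of the viruses gives the corresponding points, and results,
for virus~2.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Equilibrium $x^*$ & Exists if & Stability conditions\\ \hline
$\pD=[0,0,0,z_1^*,z_2^*]^\top$ & always & $\rho_1<1$ and $\rho_2<1$\\ \hline
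$\p_{10}=[1-1/\rho_1,0,0,z_1^*,z_2^*]^\top$ & $\rho_1>1$ &
$\rho_2<\rho_1$ and $2r_1y_1^*<\cD$\\ \hline
$\p_{11}=[1-1/(q\rho_1),0,1,z_1^*,z_2^*]^\top$ & $q\rho_1>1$ &
$\rho_2<\rho_1$ and $2r_1y_1^*>\cD$\\ \hline
\end{tabular}
\caption{The equilibria of Theorem~\ref{thm:main}. At $\p_{1\zeta}$,
$\zeta\in\{0,1\}$, we have $\zS^*=\zeta$ and $q_\zeta(1-y_1^*)=1/\rho_1$.}
\label{tab}
\end{table}

\section{Stability analysis of the DFE and unilateral equilibria}\label{sec:main}

We need two facts about scalar equations.

\begin{lemma}\label{lem}
\leavevmode
\begin{enumerate}[label=\roman*)]
\item Let $\dot z=z(1-z)g(t)$ with $z(0)\in[0,1]$ and $g$ continuous. If
$\limsup g<0$ and $z(0)\ne1$, then $z\to0$ exponentially. If $\liminf g>0$ and
$z(0)\ne0$, then $z\to1$ exponentially.
\item Let $u(t)>0$, $k>0$ and $a\ge0$. If $\dot u/u\le k(a-u)+o(1)$, then
$\limsup u\le a$. If $\dot u/u\ge k(a-u)+o(1)$, then $\liminf u\ge a$.
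\end{enumerate}
\end{lemma}
\begin{proof}
i) The endpoints are fixed, and between them $\log\frac z{1-z}$ has derivative
$g$.

ii) Fix $L>a$. For large $t$, $\log u$ decreases at rate at least $k(L-a)/2$
whenever $u\ge L$. So $u$ falls below $L$ and stays there. The second claim
follows in the same way with $0<L<a$.
\end{proof}

For $x^*$ in Table~\ref{tab}, let
\[
\mathcal D(x^*):=\bigl\{x\in\Gamma:\ z_j\ne1-z_j^*\text{ for }
j\in\{\mathrm S,1,2\},\text{ and }y_1>0\text{ if }y_1^*>0\bigr\}.
\]
This set contains $\interior\Gamma$, so attraction on it is almost global.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:pos} and~\ref{a:cost} hold for system~\eqref{eq:sys}, and
let $x^*$ be an equilibrium in Table~\ref{tab}.
\begin{enumerate}[label=\roman*)]
\item If both of its stability conditions hold, then $x^*$ is exponentially
stable and its domain of attraction is $\mathcal D(x^*)$.
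\item If either condition fails, then $x^*$ is not exponentially stable. If
either is strictly reversed, then $x^*$ is unstable.
\item Every DFE other than $\pD$ is unstable.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Local behavior.} For every coordinate, except $y_1$ at $\p_{1\zeta}$, one
of the quantities $d$ in \eqref{eq:face} vanishes at $x^*$. That row of the
Jacobian has $g_d(x^*)$ on the diagonal and zeros elsewhere. The Jacobian is
therefore triangular, with diagonal entries
\[
\begin{array}{llll}
\delta_1(\rho_1-1), & \delta_2(\rho_2-1), & -\cD & \text{at }\pD,\\[2pt]
-b_1q_\zeta y_1^*, & \delta_2(\rho_2/\rho_1-1), & (1-2\zeta)h(y^*)
 & \text{at }\p_{1\zeta},
\end{array}
\]
followed by $-|c_1-\cD|$ and $-|c_2-\cD|$. The stability conditions say exactly
that all five are negative, which gives exponential stability.

If a condition fails, then $g_d(x^*)\ge0$ for some $d$ vanishing at $x^*$. Take
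any solution with $d(0)>0$. It cannot converge to $x^*$ exponentially, since
$d(t)=d(0)\exp\int_0^tg_d$ would then stay away from $0$. If $g_d(x^*)>0$, then
$d$ grows exponentially until the solution leaves a fixed neighborhood of $x^*$.
This proves ii). It also proves iii): any other DFE has $\zS=1$ or some
$z_i=1-z_i^*$, and there $g_d=\cD$ or $g_d=|c_i-\cD|$.

\smallskip
\emph{Attraction.} Suppose that the stability conditions hold. By
\eqref{eq:face}, a solution starting outside $\mathcal D(x^*)$ stays on a closed
face of $\Gamma$ that misses $x^*$. So let $x(0)\in\mathcal D(x^*)$. By
Lemma~\ref{lem}\,i), $z_i\to z_i^*$ exponentially, and hence $\epsilon_i\to0$
exponentially.

For $x^*=\pD$, \eqref{eq:y} gives $\dot y_i\le b_iy_i(1-1/\rho_i+o(1))$, so
$y\to0$. Then $h(y)\to-\cD$, and $\zS\to0$ by Lemma~\ref{lem}\,i).

Now let $x^*=\p_{1\zeta}$. If $y_2$ is not identically zero, divide \eqref{eq:y}
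by $b_iy_i$, subtract the two equations and integrate. The term $s\,q_{\zS}$
cancels:
\begin{equation}\label{eq:volterra}
\frac{\log y_2}{b_2}-\frac{\log y_1}{b_1}
=\text{const}-\Bigl(\frac1{\rho_2}-\frac1{\rho_1}\Bigr)t
+\int_0^t(\epsilon_2-\epsilon_1).
\end{equation}
The integral is $O(1)$, $\rho_2<\rho_1$ and $y_1\le1$, so $y_2\to0$. Since
$1/\rho_1=q_\zeta(1-y_1^*)$, equation \eqref{eq:y} for virus~1 now reads
\begin{equation}\label{eq:sign}
\frac{\dot y_1}{b_1y_1}=q_\zeta(y_1^*-y_1)+(1-q)\,s\,(\zeta-\zS)+o(1).
\end{equation}
The middle term is nonpositive if $\zeta=0$ and nonnegative if $\zeta=1$. By
Lemma~\ref{lem}\,ii),
\[
\begin{aligned}
\zeta=0:&\quad \limsup y_1\le y_1^*, &&\text{so }\ \limsup h(y)\le h(y^*)<0;\\
\zeta=1:&\quad \liminf y_1\ge y_1^*, &&\text{so }\ \liminf h(y)\ge h(y^*)>0.
\end{aligned}
\]
In both cases $\zS\to\zeta$ by Lemma~\ref{lem}\,i). The middle term of
\eqref{eq:sign} is therefore $o(1)$, and Lemma~\ref{lem}\,ii) gives
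$y_1\to y_1^*$.
\end{proof}

\begin{remark}[Relation to the original statements]\label{rem:compare}
The three rows of Table~\ref{tab} give Theorem~5.1, Theorem~7.1 and
Proposition~7.3 of \cite{cpg}; the last two are stated there for $c_1,c_2>\cD$.
Three details of those statements need correction.
\begin{enumerate}[label=\roman*)]
\item They compare $R_1^*$ with $(1-\cD/(2r_1))^{-1}$. For $\cD<2r_1$ this is our
comparison of $2r_1y_1^*$ with $\cD$. For $\cD\ge2r_1$ the threshold must be read
as $+\infty$, in agreement with the simulation of $\p_{10}$ in \cite{cpg}.
\item The domain printed for $\p_{11}$ lets $\zS,z_1,z_2$ range over $[0,1)$.
The faces $z_j=0$ are invariant, so this must be $(0,1]$.
\item They assert instability even when a condition fails by equality. This is
false, as Remark~\ref{rem:threshold} shows. What is lost at equality is
exponential stability.
\end{enumerate}
\end{remark}

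\begin{remark}[Epidemiological interpretation]
In the long run, prevalence is at most its level with no distancing and at least
its level with full distancing. If distancing does not pay at the higher level,
healthy individuals abandon it. If it pays even at the lower level, they all
adopt it.
\end{remark}

\section{Intermediate distancing and continua of coexistence equilibria}
\label{sec:rest}

We turn to the remaining equilibria with $z_i=z_i^*$. Let $\p_{1\mathrm S}$
denote the one with $y_1=\cD/(2r_1)$, $y_2=0$ and $0<\zS<1$, when it exists. By
\eqref{eq:y}, coexistence requires $\rho_1=\rho_2$. In that case the equilibria
with $y\ne0$ satisfy $s\,q_{\zS}=1/\rho_1$. They form the possibly empty sets
$\mathcal L_0$ (where $\zS=0$), $\mathcal L_1$ (where $\zS=1$) and
$\mathcal L_{\mathrm S}$ (where $0<\zS<1$ and $h(y)=0$).

\subsection{Convergence of interior solutions}

We use Barbalat's lemma \cite[Lemma~8.2]{khalil}: if $f$ is uniformly continuous
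on $[0,\infty)$ and $\int_0^tf$ has a finite limit, then $f\to0$. Every
polynomial in $x(t)$ is uniformly continuous, since $x$ and $\dot x$ are bounded.

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{a:pos} and~\ref{a:cost} hold, label the viruses so that
$\rho_1\ge\rho_2$, and let $x(0)\in\interior\Gamma$. Then $x(t)$ converges to an
equilibrium.
\begin{enumerate}[label=\roman*)]
\item If $\rho_1\le1$, the limit is $\pD$.
\item If $\rho_1>\max(1,\rho_2)$, the limit is $\p_{10}$ when
$2r_1(1-1/\rho_1)\le\cD$, is $\p_{11}$ when $2r_1(1-1/(q\rho_1))\ge\cD$, and is
$\p_{1\mathrm S}$ otherwise. In each case it is stable.
\item If $\rho_1=\rho_2>1$, the limit is a coexistence equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $E$ for any exponentially decaying function of $t$. As before,
$z_i-z_i^*=E$ and $\epsilon_i=E$. If $\rho_1\le1$, then \eqref{eq:y} gives
$\dot y_i/y_i\le-b_iy_i+o(1)$, and Lemma~\ref{lem} gives $y\to0$ and $\zS\to0$.

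Let $\rho_1>1$ and $\alpha:=b_2/b_1$. Identity \eqref{eq:volterra} holds for
every interior solution. It gives $y_2=\kappa y_1^\alpha+E$ for a constant
$\kappa$, with $\kappa=0$ if $\rho_1>\rho_2$ and $\kappa>0$ if $\rho_1=\rho_2$.
Thus $s=S(y_1)+E$ and $h(y)=H(y_1)+E$, where
\[
S(u):=1-u-\kappa u^\alpha,\qquad H(u):=2(r_1u+r_2\kappa u^\alpha)-\cD .
\]
For $u>0$ we have $S'\le-1$ and $H'\ge2r_1$. We choose $a>0$ and $\zeta\in[0,1]$
such that
\begin{equation}\label{eq:pair}
q_\zeta S(a)=1/\rho_1,\qquad (z-\zeta)H(a)\le0\quad\text{for all }z\in[0,1].
\end{equation}
To do so, let $u_0>0$ solve $S(u_0)=1/\rho_1$. If $H(u_0)\le0$, take
$(a,\zeta)=(u_0,0)$. Otherwise $H$ has a zero $\theta\in(0,u_0)$, and
$S(\theta)>1/\rho_1$. If $qS(\theta)<1/\rho_1$, take $a=\theta$ and solve for
$\zeta\in(0,1)$. If not, take $\zeta=1$ and solve for $a\ge\theta$. The point
$x^*=[a,\kappa a^\alpha,\zeta,z_1^*,z_2^*]^\top$ is an equilibrium in $\Gamma$.
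For $\kappa=0$ it is the one named in ii).

Put $K:=(1-q)S(a)>0$ and, omitting any term with coefficient zero,
\[
V:=\int_a^{y_1}\frac{H(u)-H(a)}{b_1u}\,du
-K\bigl(\zeta\log\zS+(1-\zeta)\log(1-\zS)\bigr)\ \ge0 .
\]
By \eqref{eq:y} and \eqref{eq:pair},
\begin{equation}\label{eq:red}
\frac{\dot y_1}{b_1y_1}=q_{\zS}\bigl(S(y_1)-S(a)\bigr)-K(\zS-\zeta)+E .
\end{equation}
The logarithmic part of $V$ has derivative $K(\zS-\zeta)h(y)$. Therefore
\begin{equation}\label{eq:V}
\begin{aligned}
\dot V&=q_{\zS}\bigl(H(y_1)-H(a)\bigr)\bigl(S(y_1)-S(a)\bigr)
+K(\zS-\zeta)H(a)+E\\
&\le-2qr_1(y_1-a)^2+E .
\end{aligned}
\end{equation}
So $(y_1-a)^2$ is integrable, and Barbalat's lemma gives $y_1\to a$. Applied to
$\dot y_1$, it gives $\dot y_1\to0$. Then $\zS\to\zeta$ by \eqref{eq:red}, and
$x(t)\to x^*$.

For stability in ii), put $m:=y_2+|z_1-z_1^*|+|z_2-z_2^*|$. As $\kappa=0$, the
error in \eqref{eq:V} is bounded by a fixed multiple of $m$. Near $x^*$ we have
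$\dot m\le-\gamma m$ for some $\gamma>0$, by \eqref{eq:face}. For large $C$, the
function $V+Cm$ is thus nonincreasing along solutions near $x^*$, and it has a
strict minimum at $x^*$.
\end{proof}

\subsection{Local stability}

We use the following case of the generalized principle of linearized stability
\cite[Theorem~2.1]{psz}. Suppose that the equilibria of a smooth vector field on
$\mathbb R^n$ form a $C^1$ curve near $x^*$. Suppose also that $0$ is an
algebraically simple eigenvalue of the Jacobian at $x^*$, and that all other
eigenvalues have negative real part. Then $x^*$ is stable, and each solution
starting near $x^*$ converges exponentially to a point of the curve.

\begin{proposition}\label{prop:local}
Let Assumptions~\ref{a:pos} and~\ref{a:cost} hold. Let
$x^*=[y_1^*,y_2^*,\zeta,z_1^*,z_2^*]^\top\in\Gamma$ be an equilibrium with
$y_1^*>0$, and put $\mu:=(1-2\zeta)h(y^*)$.
\begin{enumerate}[label=\roman*)]
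\item If $\mu>0$ or $\rho_1<\rho_2$, then $x^*$ is unstable.
\item Suppose that $\mu<0$ or $0<\zeta<1$. If $\rho_1>\rho_2$, then $x^*$ is
exponentially stable. If $\rho_1=\rho_2$, then $x^*$ is stable, and each solution
starting near it converges exponentially to an equilibrium.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\lambda:=\delta_2(\rho_2/\rho_1-1)$. The equilibrium equations give
$\lambda y_2^*=0$ and $\zeta(1-\zeta)\mu=0$. In case i), some $d$ in
\eqref{eq:face} therefore vanishes at $x^*$ with $g_d(x^*)>0$. Instability
follows as in Theorem~\ref{thm:main}.

For ii), put $v_i:=b_iy_i^*$ and $w:=2\zeta(1-\zeta)$. The Jacobian is block
triangular. Its eigenvalues are $-|c_i-\cD|$, $i\in[2]$, and those of
\[
A=\begin{bmatrix}
-q_\zeta v_1&-q_\zeta v_1&-(1-q)s^*v_1\\
-q_\zeta v_2&\lambda-q_\zeta v_2&-(1-q)s^*v_2\\
wr_1&wr_2&\mu
\end{bmatrix}.
\]
Since $\lambda v_2=0$, the plane spanned by $[v_1,v_2,0]^\top$ and
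$[0,0,1]^\top$ is invariant under $A$, which acts on it by
\[
M=\begin{bmatrix}
-q_\zeta(v_1+v_2)&-(1-q)s^*\\
w(r_1v_1+r_2v_2)&\mu
\end{bmatrix}.
\]
Either $\mu<0=w$ or $\mu=0<w$. So $M$ has negative trace and positive
determinant, and is Hurwitz. The third eigenvalue of $A$ is
$\operatorname{tr}A-\operatorname{tr}M=\lambda$, which settles the case
$\rho_1>\rho_2$. If $\rho_1=\rho_2$, then $\lambda=0$. The equilibria in
$\mathbb R^5$ near $x^*$ are then given by $z_i=z_i^*$, $s\,q_{\zS}=1/\rho_1$,
and either $\zS=\zeta$ (if $\mu<0$) or $h(y)=0$ (if $0<\zeta<1$). They form a
smooth curve, so the principle above applies.
\end{proof}

\begin{remark}[The continua]
On $\mathcal L_\zeta$, $\zeta\in\{0,1\}$, the function $h$ is affine, with
endpoint values $2r_i(1-1/(q_\zeta\rho_1))-\cD$, $i\in[2]$. Hence every point of
$\mathcal L_0$ (resp.\ $\mathcal L_1$) is stable if both values are negative
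(resp.\ positive). The line contains unstable points if one value has the
opposite sign. Every point of $\mathcal L_{\mathrm S}$ is stable. At points with
$y_1=0$ we exchange the viruses. These are Theorems~8.1, 8.2 and~8.4 of
\cite{cpg}, with stability of a continuum understood pointwise as in \cite{acc}
and thresholds read as in Remark~\ref{rem:compare}. The case
$x^*=\p_{1\mathrm S}$ gives the stability criterion of
\cite[Proposition~7.5]{cpg}.
\end{remark}

\begin{remark}[Threshold cases]\label{rem:threshold}
Equality in a stability condition of Table~\ref{tab} does not imply instability.
If $c_1,c_2<\cD$ and $\max(\rho_1,\rho_2)=1$, then all five coordinates are
nonincreasing near $\pD=0$, so $\pD$ is stable. If $\rho_1=\rho_2$ and the payoff
condition holds, then $\p_{1\zeta}$ is stable by Proposition~\ref{prop:local}. If
$\rho_1>\rho_2$ and $2r_1y_1^*=\cD$, then $\p_{1\zeta}$ is stable by
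Theorem~\ref{thm:conv}.
\end{remark}

\section{Conclusion}\label{sec:end}

The almost global stability results of \cite{cpg} follow from two identities.
Equation \eqref{eq:volterra} removes the weaker virus, and the sign in
\eqref{eq:sign} determines the behavior of the susceptible population. Under
Assumptions~\ref{a:pos} and~\ref{a:cost}, the first identity and a Lyapunov
function also show that all interior solutions converge, although the system is
not monotone.

Both arguments rely on the two viruses sharing the single factor $s\,q_{\zS}$.
This fails on a general contact network, or if distancing protects susceptible
individuals unequally against the two viruses. Those models would need a
different argument.

\end{document}
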